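# On the Fixed-Point Rule for Systems of Variational Inequalities: Universal Dynamics in Nonflat Hadamard Manifolds of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system of two variational inequalities (SVI) is commonly treated as the fixed-point problem for a composition $G$ of two projected forward steps. In Euclidean space, the iterates of $G$ converge if the fields are Lipschitz gradients of convex functions, the steps are short and a solution exists. We ask what $G$ can be in a Hadamard manifold. Fix a nonflat one of dimension $m\ge3$, any step sizes and any Lipschitz bound. We prove that every smooth diffeomorphism of the $\lceil m/2\rceil$-dimensional ball that is isotopic to the identity is conjugate to a restriction of an iterate of $G$, for a suitable compact convex constraint set and smooth convex potentials. The Lipschitz bound holds near the constraint set, and globally if the curvature is bounded below. Without a constraint, $G$ decreases an explicit energy in every Hadamard manifold, provided each step size times the Lipschitz constant is below 1. This bound cannot be raised uniformly over Hadamard manifolds, and three unconstrained steps can produce periodic orbits in every nonflat one.

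**Keywords:** system of variational inequalities; Hadamard manifold; convex potential; universal dynamics; Lyapunov function

**MSC:** 47J20; 53C20; 37C05; 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, let $A_1,A_2:H\to H$, and let $\mu_1,\mu_2>0$. In 2008, Ceng et al. [1] studied the system of variational inequalities (SVI) that asks for $(u,v)\in C\times C$ with

$$\begin{cases}\langle u-v+\mu_1A_1v,\;x-u\rangle\ge0&\forall x\in C,\\ \langle v-u+\mu_2A_2u,\;x-v\rangle\ge0&\forall x\in C.\end{cases}\tag{1}$$

They reduced it to the fixed-point problem for $P_C(I-\mu_1A_1)P_C(I-\mu_2A_2)$. If each $A_i$ is the $L_i$-Lipschitz gradient of a convex function and $\mu_iL_i<2$, this mapping is averaged. Its fixed-point set is then convex, and its iterates converge weakly whenever that set is nonempty [2].

Variational inequalities in a Hadamard manifold $\mathcal M$ go back to Németh [3]. In 2020, Ceng et al. [4] carried (1) to this setting, and in 2021, Wang et al. [5] proposed parallel subgradient extragradient rules for it. The inequalities in [5] pair vectors from different tangent spaces, so we take the intrinsic fixed-point form in [5] (Lemma 8) as the definition of the SVI:

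$$v=P_C\exp_u(-\mu_2A_2u),\qquad u=P_C\exp_v(-\mu_1A_1v).\tag{2}$$

This agrees with the inequalities when $\mathcal M$ is Euclidean or $C=\mathcal M$. We consider the most favorable monotone fields, $A_i=\nabla f_i$ with $f_i$ convex. Put $\phi_i=\mu_if_i$ and

$$T_\phi(x)=\exp_x(-\nabla\phi(x)),\qquad G=P_C\,T_{\phi_1}P_C\,T_{\phi_2}.\tag{3}$$

The first components of the solutions of (2) are the fixed points of $G$.

The SVI convergence theorems in [5] assume conditions on the iterates themselves. This leads to a question about the underlying mapping: *which dynamical systems can $G$ be, when the potentials are convex and the steps are arbitrarily short?*

Several related results are known. For one potential, Ferreira et al. [6] proved that cluster points of the projected gradient method are stationary when $\mu L<2$. Sufficient conditions for an explicit Riemannian step to be nonexpansive are given in [7,8]. In Euclidean space, gradient descent on a periodic sequence of functions can be chaotic [9], but this requires steps outside the nonexpansive range. For projections, cycles of two sets have a variational description, whereas cycles of three do not [10]. Three cyclic projections can also fail to be asymptotically regular in a Hadamard space [11].

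In this paper, we give the following answer.

- **With a constraint.** Let $\mathcal M$ be nonflat, of dimension $m$. On a disc of dimension $\lceil m/2\rceil$, the mapping $G$ can equal any smooth self-map that is $C^3$-close to a certain orthogonal map of finite order. In negative curvature, that map is the identity (Theorem 1). For $m\ge3$, a theorem of Berger et al. [12] then yields every diffeomorphism of the disc isotopic to the identity as a restriction of an iterate (Theorem 2). Consequently, for $m\ge3$, convergence for all compact convex constraints and smooth convex potentials with short steps characterizes Euclidean space (Corollary 1).
- **Without a constraint.** If $\mu_iL_i<1$ and $\phi_1+\phi_2$ is bounded below, the residuals are square summable, with a bound that involves no curvature constant (Theorem 3). The constant 1 and the number of fields are both optimal (Theorem 4).

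The potentials in our examples depend on the step sizes. The energy in Theorem 3 is a Riemannian, two-function form of the coupling that Litman [13] uses for one Euclidean function. Related ideas occur in symmetric threshold networks [14] and in the view of gradient descent as alternating minimization [15]. We also draw on the fact that products of positive definite matrices can rotate [16], and on perturbation of convex functions by bumps, as in [17].

Section 2 collects the tools. Section 3 treats the constrained system first and the unconstrained system second.

## 2. Preliminaries

Throughout, $\mathcal M$ is a Hadamard manifold of dimension $m\ge2$, and "smooth" means $C^\infty$. Inequalities between self-adjoint operators refer to quadratic forms. Lipschitz continuity of vector fields is defined by parallel transport along geodesics.

For a unit vector $e$, let $\mathcal J_e\ge0$ be the Jacobi operator, with the sign chosen so that $-\langle\mathcal J_ex,x\rangle$ is the sectional curvature of the plane spanned by $e$ and a unit vector $x\perp e$. Let $W_{u,v}$ be the Hessian of $\frac12d^2(\cdot,v)$ at $u$.

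**Proposition 1** (standard; see [3,18])**.**

(i) *The gradient of $\frac12d^2(\cdot,v)$ at $u$ is $-\exp_u^{-1}v$. Moreover, $W_{u,v}\ge I$, and $\exp_u^{-1}$ is 1-Lipschitz.*

(ii) *If $v=\exp_u(\ell e)$, then $W_{u,v}e=e$ and $W_{u,v}=I+\frac{\ell^2}3\mathcal J_e+O(\ell^3)$.*

(iii) *Let $\varrho=d(\cdot,p)$. On $(\nabla\varrho)^\perp$ we have $\nabla^2\varrho\ge1/\varrho$. If the curvature along the geodesic from $p$ is at least $-\kappa^2$, then $\nabla^2\varrho\le1/\varrho+\kappa$.*

(iv) *For closed convex $C$ and $x\in C$, we have $x=P_Cw$ if and only if $\langle\exp_x^{-1}w,\exp_x^{-1}x'\rangle\le0$ for all $x'\in C$.*

**Lemma 1** (cf. [19])**.** *Let $B:T_u\mathcal M\to T_v\mathcal M$ be the differential of $\exp_u$ at $\exp_u^{-1}v$. Then $\|B^{-1}\|\le1$, and the differential of $\exp_v$ at $\exp_v^{-1}u$ is $B^*$. If $\phi$ is smooth and $T_\phi u=v$, then*

$$dT_\phi(u)=B\,\big(W_{u,v}-\nabla^2\phi(u)\big).$$

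**Proof.** The norm bound follows from Proposition 1 (i). The mixed second derivative of $\frac12d^2$ at $(u,v)$ is $(\xi,\eta)\mapsto-\langle\xi,B^{-1}\eta\rangle$. Computing it in the other order gives the claim about $B^*$. Differentiating $\exp_x^{-1}T_\phi x=-\nabla\phi(x)$ gives $-W_{u,v}+B^{-1}dT_\phi(u)=-\nabla^2\phi(u)$. □

Let $\mathbb D$ be the closed unit ball of $\mathbf R^k$. Smooth maps on $\mathbb D$ extend smoothly to $\mathbf R^k$, with the $C^3$ norm increased by at most a fixed factor [20].

**Proposition 2** (see [12], Theorem A)**.** *Let $k\ge2$, and let $\Sigma$ be a smooth diffeomorphism of $\mathbb D$ isotopic to the identity. Every $C^3$-neighborhood of the identity contains a smooth diffeomorphism $g$ of $\mathbb D$ such that $g^n\circ j_0=j_0\circ\Sigma$ for some $n\ge1$ and some smooth embedding $j_0:\mathbb D\to\mathbb D$.*

For $y=(y_1,y')\in\mathbf R\times\mathbf R^{k-1}$, we write $\partial'$ for the gradient in $y'$.

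**Lemma 2.** *Fix $a>0$ and $c\in\mathbf R^{k-1}$. Let $h(y,p')$ be smooth on $\{|y|\le3a,\ |p'|\le2\}$, with sufficiently small $C^3$ norm. Then*

$$\partial_1\psi=c\cdot\partial'\psi+h(y,\partial'\psi)$$

*has a smooth solution on $\{|y|\le2a\}$ with $\|\psi\|_{C^3}=O(\|h\|_{C^3})$.*

**Proof.** Multiply $h$ by a fixed cutoff that equals 1 on $\{|y|\le2a,\ |p'|\le1\}$, and extend it by zero. For $|t|\le2a$, solve the characteristic system

$$\dot Y=-c-\partial_{p'}h(t,Y,P),\qquad\dot P=\partial_{y'}h(t,Y,P),\qquad(Y,P)(0)=(y_0,0).$$

By Gronwall's inequality, $(Y,P)-(y_0-ct,0)$ is $O(\|h\|_{C^3})$ in $C^2$ as a function of $(t,y_0)$. Hence $(t,y_0)\mapsto(t,Y)$ is a diffeomorphism of the slab $|t|\le2a$. The method of characteristics ([21], Section 3.2) gives a smooth solution with $\psi(0,\cdot)=0$ and $\partial'\psi(t,Y)=P$. Thus $\partial'\psi$ is $O(\|h\|_{C^3})$ in $C^2$, and the equation gives the same bound for $\partial_1\psi$. In particular, $|\partial'\psi|\le1$, so the cutoff has no effect for $|y|\le2a$. □

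## 3. The Algorithm and Its Dynamics

We study the plain iteration of $G$.

> **Algorithm 1: The fixed-point rule for the SVI.**
>
> **Initialization:** Choose $u_0\in C$.
>
> **Step 1.** Compute $v_n=P_CT_{\phi_2}u_n$.
>
> **Step 2.** Compute $u_{n+1}=P_CT_{\phi_1}v_n$, increase $n$ by one and return to Step 1.

Lemmas 3–5, Theorems 1 and 2, and Theorem 4 (i) use the following assumptions.

**Hypothesis 1 (H1).** *$\Omega\subset\mathcal M$ is an open convex set on which the sectional curvature is bounded below and is not identically zero.*

**Hypothesis 2 (H2).** *A number $\theta>0$ is fixed. It may be arbitrarily small.*

In a nonflat $\mathcal M$, every large enough ball satisfies (H1). If the curvature is also bounded below, we may take $\Omega=\mathcal M$. Let $r\ge1$ be the largest rank of a Jacobi operator at a point of $\Omega$. If all sectional curvatures are negative at some point of $\Omega$, then $r=m-1$.

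**Definition 1.** *A smooth function $\phi$ on $\mathcal M$ is admissible if its sublevel sets are bounded, $\nabla^2\phi>0$ everywhere, and $\sup_\Omega\|\nabla^2\phi\|<\theta$.*

Admissibility is preserved by multiplication by constants near 1, and by $C^2$-small perturbations supported in a fixed compact set. Given $\mu_1,\mu_2,L>0$, take $\theta=L\min\{\mu_1,\mu_2\}$. For admissible $\phi_i$, the fields $A_i=\nabla\phi_i/\mu_i$ are then monotone on $\mathcal M$ and $L$-Lipschitz on $\Omega$.

**Lemma 3.** *For every compact $K\subset\Omega$, there is $\gamma_0\in(0,1)$ with the following property. If $p\in K$, $g\in T_p\mathcal M$, $H>0$ and $\|g\|,\|H\|\le\gamma_0$, then some admissible $\phi$ satisfies $\nabla\phi(p)=g$ and $\nabla^2\phi(p)=H$.*

**Proof.** Let $-\kappa^2$ be a lower curvature bound on $\Omega$, and put $\varrho=d(\cdot,p)$. For $0<\epsilon\le1$, define an even smooth function $h$ by

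$$h(0)=h'(0)=0,\qquad h''(t)=(\epsilon^2+t^2)^{1/2}e^{-t^2}.$$

For $t\ge0$, we have $h''\le1$ and $h'\le\min\{t,2\}$. For $0<t\le1$, both $h''$ and $h'/t$ are at least $t/6$. By Proposition 1 (iii), the Hessian of the smooth function $h(\varrho)$ is positive everywhere, is at least $\varrho/6$ where $\varrho\le1$, and is at most $1+2\kappa$ on $\Omega$. At $p$ it equals $\epsilon I$.

Put $a=\theta/(2+4\kappa)$, and choose $\epsilon$ so that $H'=H-a\epsilon I\ge0$. Fix a cutoff $\chi$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. In normal coordinates $x$ at $p$, set

$$\psi=\chi(\varrho)\big(\langle g,x\rangle+\tfrac12\langle H'x,x\rangle\big).$$

For $\varrho\le1$, the Christoffel symbols are $O(\varrho)$, uniformly in $p\in K$. Since $H'\ge0$, there is a constant $c$, depending only on $K$, such that

$$\|\nabla^2\psi\|\le c\gamma_0,\qquad\nabla^2\psi\ge-c\gamma_0\varrho .$$

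If $c\gamma_0<a/6$, then $\phi=ah(\varrho)+\psi$ has the required properties. □

The next lemma is where nonzero curvature enters. It allows one of two symmetric factors to exceed the identity. We write $\Pi_l$ for the orthogonal projection onto the span of the first $l$ basis vectors.

**Lemma 4.** *There are points $u\ne v$ with $\{x:d(x,u)\le3d(u,v)\}\subset\Omega$, an orthonormal basis $e_1,\dots,e_m$ of $T_u\mathcal M$ with $e_m$ parallel to $\exp_u^{-1}v$, and numbers $\gamma,\delta\in(0,1)$ with the following property. If symmetric matrices $S_1,S_2$ satisfy*

$$\|S_i-I\|<\gamma,\qquad S_1<I,\qquad S_2<I+\delta\Pi_r,\tag{4}$$

*then there are admissible $\phi_1,\phi_2$ with*

$$T_{\phi_2}u=v,\quad T_{\phi_1}v=u,\quad dT_{\phi_2}(u)=BS_2,\quad dT_{\phi_1}(v)=S_1B^{-1}.\tag{5}$$

*Moreover, every symmetric $S_0<I$ with $\|S_0-I\|<\gamma$ equals $dT_{\phi_0}(u)$ for an admissible $\phi_0$ with $T_{\phi_0}u=u$.*

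**Proof.** Choose $u\in\Omega$ and $e\in T_u\mathcal M$ with $\operatorname{rank}\mathcal J_e=r$. Apply Lemma 3 to a compact neighborhood of $u$, and put $\gamma=\gamma_0/2$. Let $v=\exp_u(\ell e)$, with $\ell>0$ small. By Proposition 1, $W_{u,v}-I$ is positive semidefinite, annihilates $e$, and has rank at least $r$. Thus $W_{u,v}\ge I+\delta\Pi_r$ for some $\delta>0$, in an eigenbasis with $e_m=e$.

By (4) and Lemma 1, the operators

$$H_2=W_{u,v}-S_2,\qquad H_1=W_{v,u}-(B^*)^{-1}S_1B^{-1}$$

are positive definite. As $\ell\to0$, the operators $W_{u,v}$, $W_{v,u}$ and $BB^*$ tend to $I$. So we can fix $\ell\le\gamma_0$, independently of $S_1,S_2$, such that $\|H_i\|\le\gamma_0$.

Use Lemma 3 to prescribe gradient and Hessian $(-\exp_u^{-1}v,H_2)$ at $u$ for $\phi_2$, $(-\exp_v^{-1}u,H_1)$ at $v$ for $\phi_1$, and $(0,I-S_0)$ at $u$ for $\phi_0$. Lemma 1 gives the stated differentials. □

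### 3.1. The Constrained System

Fix an integer $k$ with $1\le k\le\lceil m/2\rceil$. Then $2k-1\le m$ and $k\le m-1$. Put

$$E=\operatorname{span}(e_1,\dots,e_k),\qquad E'=\operatorname{span}(e_1,e_{k+1},\dots,e_{2k-1}).$$

We first show that a single expanding direction can offset the contraction in all directions of $E$.

**Lemma 5.** *There are $S_1,S_2$ satisfying (4) such that $R_0=\Pi_kS_1S_2|_E$ has finite order and $S_2(E^\perp)\cap E'=\{0\}$. If $k\le r$, one can arrange that $R_0=I$.*

**Proof.** Fix $\sigma\in(0,1)$ with $\sigma^{-1}-1<\min\{\gamma,\delta\}$. With blocks of sizes $1$, $k-1$, $k-1$ and $m-2k+1$, and with $\eta>0$, consider

$$S_1=\begin{pmatrix}\sigma&0&\zeta^T&0\\0&\lambda I&0&0\\\zeta&0&\sigma I&0\\0&0&0&\sigma I\end{pmatrix},\qquad S_2=\begin{pmatrix}\alpha/\sigma&b^T&0&0\\b&\Lambda&\eta I&0\\0&\eta I&\sigma I&0\\0&0&0&\sigma I\end{pmatrix}.$$

The vector $S_2(0,0,z,z')=(0,\eta z,\sigma z,\sigma z')$ lies in $E'$ only if $z=0$ and $z'=0$. This proves the intersection property. Multiplication gives

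$$R_0=\begin{pmatrix}\alpha&\sigma b^T+\eta\zeta^T\\\lambda b&\lambda\Lambda\end{pmatrix}.$$

If $k\le r$, take $\alpha=1$, $b=\zeta=0$, $\lambda=\sigma$, $\Lambda=\sigma^{-1}I$ and $\eta$ small.

Otherwise $k\ge2$. Let $N$ be a large integer and $t=1/N$. The polynomial

$$p(z)=\prod_{l=1}^k\big(z-e^{2\pi\mathrm i(2l-k-1)t}\big)$$

is real, and its zeros are distinct $N$th roots of unity. Put $d_l=1-(l+1)t$ for $1\le l<k$, and define $\alpha$ and $c_l$ by

$$\frac{p(z)}{\prod_l(z-d_l)}=z-\alpha-\sum_l\frac{c_l}{z-d_l}.\tag{6}$$

Then $\alpha=1+O(t)$ and $c_l=-p(d_l)/\prod_{l'\ne l}(d_l-d_{l'})=O(t^2)$. Choose

$$\lambda=1-t,\quad\Lambda=\lambda^{-1}\operatorname{diag}(d_l),\quad b_l=t,\quad\eta=t^{3/4},\quad\zeta_l=\frac1\eta\Big(\frac{c_l}{\lambda t}-\sigma t\Big)=O(t^{1/4}).$$

Since $(\sigma b_l+\eta\zeta_l)\lambda b_l=c_l$, the Schur complement formula and (6) show that $p$ is the characteristic polynomial of $R_0$. Hence $R_0^N=I$.

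It remains to check (4) for small $t$. Both matrices tend to diagonal matrices with entries in $\{\sigma,1,\sigma^{-1}\}$, which gives the norm bounds. In $I-S_1$, the second block is $tI$ and is decoupled from the rest, which tends to $(1-\sigma)I$. In $I+\delta\Pi_1-S_2$, the second diagonal block is at least $tI$, the other diagonal blocks are bounded below by a positive constant, and the off-diagonal blocks are $o(t^{1/2})$. Therefore both differences are positive definite. □

**Theorem 1.** *Assume (H1) and (H2), and let $1\le k\le\lceil m/2\rceil$. There exist*

- *a set $C\subset\Omega$ with nonempty interior that is an intersection of $m-k$ closed balls,*
- *an admissible function $\phi_2$ and a smooth embedding $j:\mathbb D\to\mathcal M$ with image in $\partial C$,*
- *an orthogonal $k\times k$ matrix $R$ of finite order and a number $\varepsilon>0$,*

*with the following property. For every smooth $U:\mathbb D\to\mathbb D$ with $\|U-R\|_{C^3}<\varepsilon$, there is an admissible $\phi_1$ such that the mapping (3) satisfies*

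$$G\circ j=j\circ U.$$

*Whenever $U(y)$ is interior to $\mathbb D$, the mapping $G$ sends a neighborhood of $j(y)$ in $\mathcal M$ into $j(\mathbb D)$. If $k\le r$, one can take $R=I$.*

**Proof.** Take $S_1,S_2$ from Lemma 5. Let $\bar\phi_1,\phi_2$ be the functions that Lemma 4 provides. We will obtain $\phi_1$ by perturbing $\bar\phi_1$.

*Step 1: the constraint set.* The vector $\nu=\exp_u^{-1}v$ lies in $E^\perp$. Choose a basis $n_1,\dots,n_{m-k}$ of $E^\perp$ whose members are close to $\nu$ and have mean $\nu$. Put $o_l=\exp_un_l$ and

$$C=\{x:\ d(x,o_l)\le\|n_l\|\ \text{ for all }l\}.$$

Then $v\in\operatorname{int}C$ and $C\subset\Omega$. Near $u$, the bounding spheres meet transversally in a $k$-dimensional submanifold $X\subset\partial C$ with $T_uX=E$. The map

$$X\times\mathbf R^{m-k}\ni(x,s)\mapsto\exp_x\Big(-\sum_ls_l\exp_x^{-1}o_l\Big)$$

is a local diffeomorphism at $(u,0)$. Write $w\mapsto(\pi(w),s(w))$ for its local inverse. Then $d\pi(u)=\Pi_k$.

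For $x\in X$ and $x'\in C$, convexity of $d^2(\cdot,o_l)$ gives $\langle\exp_x^{-1}o_l,\exp_x^{-1}x'\rangle\ge0$. By Proposition 1 (iv),

$$P_Cw=\pi(w)\quad\text{whenever all }s_l(w)\ge0.\tag{7}$$

For small $\tau$, the point $w_\tau=T_{(1+\tau)\bar\phi_1}(v)=\exp_u(-\tau\nu)$ satisfies

$$\pi(w_\tau)=u,\qquad s_l(w_\tau)=\tau/(m-k).\tag{8}$$

*Step 2: the effect of changing the gradient.* Identify $T_u\mathcal M=E\oplus E^\perp$ with $\mathbf R^k\times\mathbf R^{m-k}$. Choose a local parametrization $\iota(y,z)$ of $\mathcal M$ with $\iota(0)=u$, $d\iota(0)=I$ and $X=\iota(\{z=0\})$ near $u$. By (5), $\beta=T_{\phi_2}\circ\iota$ is a local parametrization at $v$, with $d\beta(0)=BS_2$.

For $\xi\in\mathbf R^m$, let $V(y,\xi)$ be the gradient of the function $\xi\cdot\beta^{-1}$ at $\beta(y,0)$. Thus $V(0,\xi)=(B^*)^{-1}S_2^{-1}\xi$. Define $\Gamma_\tau(y,\xi)\in\mathbf R^k$ by

$$\iota\big(\Gamma_\tau(y,\xi),0\big)=\pi\Big(\exp_{\beta(y,0)}\big(-(1+\tau)\nabla\bar\phi_1-V(y,\xi)\big)\Big).$$

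This map is smooth in $(\tau,y,\xi)$ near zero, and $\Gamma_\tau(0,0)=0$ by (8). Lemma 1 and (5) give

$$d\Gamma_0(0,0)(y,\xi)=R_0y-\Pi_kS_2^{-1}\xi.$$

Take $\xi=(p_1,p',q,0)$ in the blocks of Lemma 5, so that $(p_1,q)$ are coordinates on $E'$. By that lemma, $\Pi_kS_2^{-1}:E'\to E$ is an isomorphism. The implicit function theorem therefore solves $\Gamma_\tau(y,\xi)=y^+$ in the form

$$(p_1,q)=\mathcal H_\tau(y,y^+,p').$$

Here $\mathcal H$ is smooth in all its variables, including $\tau$, and $\mathcal H_\tau(0)=0$. The differential of $\mathcal H_0$ at zero has the form $\mathcal L(y^+-R_0y,p')$, with $\mathcal L$ linear. Consequently, as $\tau\downarrow0$,

$$\widehat{\mathcal H}_\tau(y,y^+,p'):=\tau^{-2}\mathcal H_\tau(\tau^2y,\tau^2y^+,\tau^2p')\longrightarrow\mathcal L(y^+-R_0y,p')\tag{9}$$

in $C^3$ on bounded sets.

*Step 3: integrability.* Since $R_0$ has finite order, $R_0=QRQ^{-1}$ with $R$ orthogonal. Fix $a>\|Q\|$. Given $U$, extend $QUQ^{-1}$ from $Q\mathbb D$ to a smooth map $\widetilde U$ on $\mathbf R^k$ with $\|\widetilde U-R_0\|_{C^3}=O(\varepsilon)$. Below, $o(1)$ refers to $(\varepsilon,\tau)\to0$, and all estimates are uniform in $U$.

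By (9), on $\{|y|\le3a,\ |p'|\le2\}$ we have

$$\widehat{\mathcal H}_\tau(y,\widetilde U(y),p')=\mathcal L(0,p')+o(1)\quad\text{in }C^3.$$

Consider the system

$$\big(\partial_1\psi(y),\,q(y)\big)=\widehat{\mathcal H}_\tau\big(y,\widetilde U(y),\partial'\psi(y)\big),\qquad|y|\le2a.$$

Lemma 2 solves its first equation for $\psi$, and the remaining equations define $q$. We obtain $\|\psi\|_{C^3}+\|q\|_{C^2}=o(1)$ and

$$\Gamma_\tau\big(\tau^2y,\ \tau^2(\partial_1\psi(y),\partial'\psi(y),q(y),0)\big)=\tau^2\widetilde U(y).\tag{10}$$

*Step 4: the potential.* Fix a cutoff $\chi$ that equals 1 for $|(y,z)|\le a$ and is supported in $|(y,z)|<2a$. Set

$$\Psi(y,z)=\chi(y,z)\Big(\psi(y)+\sum_{l=1}^{k-1}q_l(y)z_l\Big),\qquad\phi_1=(1+\tau)\bar\phi_1+\tau^4\,\Psi\big(\tau^{-2}\beta^{-1}(\cdot)\big).$$

The last term, extended by zero, is supported near $v$ and has $C^2$ norm $o(1)$. Thus $\phi_1$ is admissible when $\varepsilon$ and $\tau$ are small.

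Define $j(y)=\iota(\tau^2Qy,0)$. For $y\in\mathbb D$, the point $T_{\phi_2}j(y)=\beta(\tau^2Qy,0)$ lies in $\operatorname{int}C$, so the first projection in $G$ fixes it. Its image $w$ under $T_{\phi_1}$ is within $O(\tau^2)$ of $w_\tau$. By (8), all $s_l(w)$ are positive for small $\tau$. Fix $\tau$ and $\varepsilon$ accordingly. Then (7) and (10) give

$$G(j(y))=\pi(w)=\iota\big(\tau^2\widetilde U(Qy),0\big)=j(U(y)).$$

The conditions $T_{\phi_2}x\in\operatorname{int}C$ and $s_l(T_{\phi_1}T_{\phi_2}x)>0$ are open in $x$. Hence $G$ maps a neighborhood of $j(y)$ into $X$, and the assertion about neighborhoods follows by continuity. Finally, $R=I$ when $R_0=I$. □

**Theorem 2.** *Assume (H1) and (H2), and let $2\le k\le\lceil m/2\rceil$. Take $C$ and $\phi_2$ from Theorem 1. For every smooth diffeomorphism $\Sigma$ of $\mathbb D$ isotopic to the identity, there are an admissible $\phi_1$, an integer $n\ge1$ and a smooth embedding $j_1:\mathbb D\to\mathcal M$ with image in $\partial C$ such that*

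$$G^n\circ j_1=j_1\circ\Sigma.$$

*In particular, if $m\ge3$, there are admissible potentials for which $G|_C$ has positive topological entropy and Algorithm 1 approaches a nonconstant periodic orbit from a nonempty open set of initial points.*

**Proof.** Let $N$ be the order of $R$. Choose a closed ball $D\subset\operatorname{int}\mathbb D$ such that $D,RD,\dots,R^{N-1}D$ are disjoint. Take $g$ from Proposition 2, and rescale it to act on the concentric ball of half the radius. If $g$ is close enough to the identity, this map extends to a diffeomorphism $\tilde g$ supported in $D$ with $\|R\tilde g-R\|_{C^3}<\varepsilon$. The map $U=R\tilde g$ satisfies $U^N=\tilde g$ on $D$. Theorem 1 and Proposition 2 now give the conjugacy.

For the last assertion, take $k=2$, and let $\Sigma$ have a Smale horseshoe and a hyperbolic attracting orbit of period two in the interior of $\mathbb D$. The horseshoe gives positive entropy. The attracting orbit gives a nonconstant attracting periodic orbit of $U$ in $\operatorname{int}\mathbb D$. Its image under $j$ attracts a neighborhood in $\mathcal M$, because $G$ maps such a neighborhood into $j(\mathbb D)$. □

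**Corollary 1.** *Fix $\theta\in(0,2]$. Consider all nonempty compact convex $C\subset\mathcal M$ and all smooth convex $\phi_1,\phi_2$ on $\mathcal M$ with $\nabla^2\phi_i<\theta I$ on $C$. Statements (i) and (ii) below are equivalent. If $m\ge3$, all four are equivalent.*

(i) *$\mathcal M$ is isometric to $\mathbf R^m$.*

(ii) *$\operatorname{Fix}(G)$ is always convex.*

(iii) *Algorithm 1 always converges.*

(iv) *$G|_C$ always has zero topological entropy.*

**Proof.** In $\mathbf R^m$, the maps $T_{\phi_i}|_C$ and $P_C$ are averaged, and hence so is $G|_C$. It has a fixed point by Brouwer's theorem. This gives (ii) and (iii) [2], and nonexpansiveness gives (iv).

Suppose that $\mathcal M$ is not flat. If $m\ge3$, Theorem 2 rules out (iii) and (iv). For any $m\ge2$, apply Theorem 1 with $k=1$ and $U=R=I$. Then $j(0)$ and $j(y)$ are fixed points. For small $y\ne0$, their midpoint is interior to $C$, since balls are strictly convex. However, $G$ sends it into $j(\mathbb D)\subset\partial C$. So (ii) fails. □

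**Remark 1.** A sequence that starts at this midpoint and is Fejér monotone with respect to $\operatorname{Fix}(G)$ is constant, so it never reaches a solution. Thus, in a nonflat manifold, no method for (2) can be both convergent and Fejér monotone for all these data and all initial points. This does not contradict the conditional SVI theorems of [5]. We do not decide (iii) or (iv) for nonflat surfaces.

### 3.2. The Unconstrained System

Now let $C=\mathcal M$, and define

$$F=\phi_1+\phi_2,\qquad\Phi(u,v)=\phi_2(u)+\phi_1(v)-\tfrac12d^2(u,v).$$

By Proposition 1 (i), the solutions of (2) are exactly the critical points of $\Phi$. The next theorem needs neither convexity nor a lower curvature bound.

**Theorem 3.** *Suppose that $\nabla\phi_i$ is $\theta_i$-Lipschitz with $\theta_i<1$ for $i=1,2$, and that $F$ is bounded below. Then $\Phi(u_n,v_n)$ is nonincreasing along Algorithm 1, and*

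$$\sum_{n\ge0}\Big[(1-\theta_2)\,d^2(u_n,u_{n+1})+(1-\theta_1)\,d^2(v_n,v_{n+1})\Big]\le2\big(\Phi(u_0,v_0)-\inf F\big).\tag{11}$$

*If $F$ has bounded sublevel sets, then $\{(u_n,v_n)\}$ is bounded and all its cluster points solve (2). If, in addition, the metric and the potentials are real analytic, the sequence converges.*

**Proof.** The function $\frac12d^2(\cdot,T_{\phi_i}x)-\phi_i$ is $(1-\theta_i)$-strongly convex, and its gradient vanishes at $x$. Hence, for every $x'$,

$$\phi_i(x')-\tfrac12d^2(x',T_{\phi_i}x)\le\phi_i(x)-\tfrac12d^2(x,T_{\phi_i}x)-\tfrac{1-\theta_i}2d^2(x,x').\tag{12}$$

Taking $(i,x,x')=(2,u_n,u_{n+1})$ and then $(1,v_n,v_{n+1})$, we get

$$\begin{aligned}\Phi(u_{n+1},v_n)&\le\Phi(u_n,v_n)-\tfrac{1-\theta_2}2d^2(u_n,u_{n+1}),\\ \Phi(u_{n+1},v_{n+1})&\le\Phi(u_{n+1},v_n)-\tfrac{1-\theta_1}2d^2(v_n,v_{n+1}).\end{aligned}\tag{13}$$

Taking $x'=T_{\phi_i}x$ in (12) gives $F(v_n)\le\Phi(u_n,v_n)$ and $F(u_{n+1})\le\Phi(u_{n+1},v_n)$. Summing (13) proves (11), and the iterates remain in a sublevel set of $F$. Since $d(u_n,Gu_n)\to0$, every cluster point solves (2).

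For the last claim, list the pairs $(u_0,v_0),(u_1,v_0),(u_1,v_1),\dots$ as $z_0,z_1,z_2,\dots$, and put $\delta_l=d(z_l,z_{l+1})$. At $(u_n,v_n)$,

$$\nabla\Phi=\big(0,\ \exp_{v_n}^{-1}u_n-\exp_{v_n}^{-1}u_{n+1}\big),$$

and the symmetric formula holds at $(u_{n+1},v_n)$. Thus $\|\nabla\Phi(z_l)\|\le\delta_l$.

Let $\bar z$ be a cluster point, and put $a_l=\Phi(z_l)-\Phi(\bar z)\downarrow0$. If some $a_l$ vanishes, the sequence is eventually constant by (13). Otherwise, the Łojasiewicz inequality gives $a_l^\vartheta\le c\,\delta_l$ for some $\vartheta\in(0,1)$, whenever $z_l$ is near $\bar z$. Concavity and (13) then give

$$\delta_l\le c'\big(a_l^{1-\vartheta}-a_{l+1}^{1-\vartheta}\big).$$

As in [22], a tail that starts close enough to $\bar z$ stays near $\bar z$ and has finite length. Hence the sequence converges. □

To prove sharpness, we use an elementary closing argument.

**Lemma 6.** *Let $\phi$ be smooth, and let $T$ be a smooth map that is a local diffeomorphism at $T_\phi u$. Suppose that $T\circ T_\phi$ fixes $u$, and that its differential $A$ at $u$ has an eigenvalue that is a root of unity other than 1. Then an arbitrarily $C^2$-small perturbation of $\phi$, supported near $u$, creates a nonconstant periodic orbit.*

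**Proof.** Choose a real vector $\xi$ of minimal period $N\ge2$ under $A$. Put $x_l=\exp_u(\rho A^l\xi)$ for $l\in\mathbf Z/N\mathbf Z$. These points are at least $3c\rho$ apart for some $c>0$, and $d(TT_\phi x_l,x_{l+1})=O(\rho^2)$. Using the local inverse of $T$, we therefore have

$$b_l:=-\exp_{x_l}^{-1}(T^{-1}x_{l+1})-\nabla\phi(x_l)=O(\rho^2).$$

With $\chi$ as in Lemma 3, add to $\phi$ the function $\sum_l\chi\big(d(\cdot,x_l)/(c\rho)\big)\langle b_l,\exp_{x_l}^{-1}(\cdot)\rangle$. Its $C^2$ norm is $O(\rho)$, and the new composition sends $x_l$ to $x_{l+1}$. □

**Theorem 4.**

(i) *Under (H1) and (H2), in any dimension $m\ge2$, there are admissible $\phi_0,\phi_1,\phi_2$ such that $T_{\phi_0}T_{\phi_1}T_{\phi_2}$ has a nonconstant periodic orbit.*

(ii) *For all $\theta_2>1$ and $\theta_1>0$, there are a Hadamard surface, flat outside a compact set, and smooth functions $\phi_1,\phi_2$ with bounded sublevel sets and $0<\nabla^2\phi_i<\theta_iI$ everywhere, such that $T_{\phi_1}T_{\phi_2}$ has an orbit of period two.*

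**Proof.** (i) In Lemma 4, fix $\sigma\in(0,1)$ with $\sigma^{-2}-1<\min\{\gamma,\delta\}$. On $\operatorname{span}(e_1,e_2)$, take

$$S_0=\begin{pmatrix}\sigma&0\\0&1-t\end{pmatrix},\quad S_1=\begin{pmatrix}\sigma&b_1t\\b_1t&1-t\end{pmatrix},\quad S_2=\begin{pmatrix}a(t)&b_2t\\b_2t&1-t\end{pmatrix},$$

and take $\sigma I$ on the orthogonal complement. Let $b_1,b_2$ solve $\sigma b_1+\sigma^2b_2=5$ and $\sigma^{-2}b_1+b_2=-5$; this system has determinant $\sigma-1\ne0$. Choose $a(t)=\sigma^{-2}(1+3t)+O(t^2)$ so that the product of the three blocks has determinant 1.

For small $t>0$, the conditions of Lemma 4 hold, and the product of the blocks is

$$I+t\begin{pmatrix}3&5\\-5&-3\end{pmatrix}+O(t^2).$$

Its eigenvalues $1\pm4\mathrm it+O(t^2)$ are nonreal and have product 1, so they lie on the unit circle. By continuity, they are roots of unity for some small $t$. Lemmas 4 and 6 finish the proof.

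(ii) Fix $1<a<\theta_2$ and $0<b<\min\{1,\theta_1\}$. Choose a smooth $\kappa\ge0$, supported in $(1/a,1)$, with

$$(1-b)\int_0^1(1-t)(at-1)\kappa(t)\,dt>1.\tag{14}$$

Let $\chi\ge0$ be an even bump function with $\chi(0)=1$. On $\mathbf R^2$, let $\omega$ be the convolution of $\frac1{2\pi}\log|x|$ with $\kappa(x_1)\chi(x_2/\epsilon)$. This density is uniformly bounded and is supported in a set of area $O(\epsilon)$. Hence, as $\epsilon\to0$, we have $\omega\to0$ locally uniformly and $\sup(1+|x|)|D\omega|\to0$. Also, $\omega\ge0$ for $|x|\ge3$.

The metric $e^{2\omega}|dx|^2$ is therefore complete. Its curvature $-e^{-2\omega}\Delta\omega$ is nonpositive and compactly supported. Reflection in the $x_1$-axis is an isometry, so that axis is a geodesic.

Put $u=(0,0)$ and $v=(1,0)$. For $\alpha\in[\frac12,a]$, define

$$\phi_2=-c_2x_1+\tfrac\alpha2|x|^2,\qquad\phi_1=c_1x_1+\tfrac b2|x-v|^2,$$

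where the constants $c_i=1+o(1)$ are chosen so that $T_{\phi_2}u=v$ and $T_{\phi_1}v=u$. The Riemannian and Euclidean Hessian forms of $\phi_i$ differ by $O(|D\omega||D\phi_i|)=o(1)$, uniformly on $\mathbf R^2$. Since $e^{2\omega}\ge1-o(1)$, the required Hessian bounds hold for small $\epsilon$.

By symmetry, $dT_{\phi_2}(u)$ and $dT_{\phi_1}(v)$ are diagonal. By the Jacobi equation, their transverse entries tend to $Y(1)$ and $Z(1)$, where

$$Y''=\kappa(t)Y,\quad Z''=\kappa(1-t)Z,\qquad Y(0)=Z(0)=1,\quad Y'(0)=-\alpha,\quad Z'(0)=-b.$$

Solutions are convex while positive, so $Z(1)\ge1-b$, and $Y(1)\ge\frac12$ when $\alpha=\frac12$. When $\alpha=a$, we have $Y=1-at$ on $[0,1/a]$ and $Y\le1-at$ afterwards. In that case,

$$Y(1)=1-a+\int_0^1(1-t)\kappa(t)Y(t)\,dt<-\frac1{1-b}$$

by (14), so $Y(1)Z(1)<-1$.

Fix $\epsilon$ small. By the intermediate value theorem, $d(T_{\phi_1}T_{\phi_2})(u)$ has eigenvalue $-1$ for some $\alpha$. The longitudinal entry of $dT_{\phi_1}(v)$ is close to $1-b$, so $dT_{\phi_1}(v)$ is invertible. Lemma 6, with $N=2$, gives the orbit. □
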